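# ONE-SIDED STRONG APPROXIMATIONS OF PARTIAL SUMS

Claude

*Autonomous unpublished manuscript*

We determine how nearly a Wiener process $W$ can be kept above a random walk $S$ whose i.i.d. steps have mean zero and variance one. For every nonnormal step distribution, the least possible value of $E\max_{k\le n}(S_k-W(k))$ is given by an explicit functional of truncated third moments, up to constant factors depending on the distribution. One construction attains this order for all $n$. The error is $O(\log n)$ whenever the third absolute moment is finite, and it is bounded if the steps are also symmetric. Under the same assumptions the best absolute error can grow like a power of $n$. We also find the necessary and sufficient condition for a construction with $S_n\le W(n)$ for all large $n$, and show that one always exists after a deterministic change of time. Applications concern monotone functionals, upper-class sequences, and the uniform empirical and quantile processes.

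## 0. Introduction

Let $X,X_1,X_2,\dots$ be independent identically distributed random variables (rv) with
$$EX=0,\qquad EX^2=1 .$$
These assumptions are in force throughout. Put $S_0=0$ and $S_n=X_1+\dots+X_n$, and let $W$ denote a standard Wiener process. A *construction* is a realization of $S$ and $W$ on one probability space.

Komlós, Major, and Tusnády (1975, 1976) and Major (1976a) gave constructions for which, almost surely,
$$\max_{k\le n}|S_k-W(k)|=\begin{cases}O(\log n)&\text{if }Ee^{t|X|}<\infty\text{ for some }t>0,\\ o(n^{1/p})&\text{if }E|X|^p<\infty,\ p>2.\end{cases}\tag{0.1}$$
These rates cannot be improved. An error $o(\log n)$ forces $X$ to be normal [Bártfai (1966)], and twice the error is always at least $\max_{k\le n}|X_k|-\max_{k\le n}|W(k)-W(k-1)|$. With two moments only, the rate $o((n\log\log n)^{1/2})$ of Strassen (1964) is best possible [Major (1976b)].

M. Csörgő, S. Csörgő, Horváth, and Mason (1986) sought a construction strong enough to deliver weighted limit theorems by invariance alone. For the uniform quantile process on $[0,m/n]$ they obtained an error of order $n^{-1/2}\log m$. They applied it to weighted suprema, to upper-class functions and to theorems of Darling–Erdős type. For sums with few moments, the lower bounds above obstruct such a programme.

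The events in these applications are, however, built from *increasing* events of the path. To compare the probabilities of an increasing event it suffices to keep one Wiener process above the walk and another one below it. We show that this problem has different rates from (0.1), and we determine them. Write $E[\xi;A]$ for $E\xi 1_A$ and set
$$D_n:=E\big[X^2\min(|X|,n^{1/2})\big]+\int_1^{n^{1/2}}\big|E[X^3;|X|\le x]\big|\,\frac{dx}{x}.\tag{0.2}$$

In Section 1 we prove a comparison inequality for increasing functionals. In Section 2 we turn it into a construction for which
$$E\max_{0\le k\le n}(S_k-W(k))\le CD_n\qquad\text{for all }n,\tag{0.3}$$
and we show that for nonnormal $X$ every construction has an error of at least $cD_n$. Thus three moments give the rate $\log n$, and this is the exact order when $EX^3\ne0$. For symmetric steps with three moments, the simple random walk included, we obtain
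$$E\sup_{k\ge0}(S_k-W(k))<\infty .$$
In Section 3 we show that $S_n\le W(n)$ can be arranged for all large $n$, almost surely, if and only if
$$\int_1^\infty\big(E[X^2;|X|>x]\big)^2\,\frac{dx}{x}<\infty,\tag{0.4}$$
and that after a deterministic change of time no condition is needed. Section 4 contains applications.

The closest earlier results known to us concern special events. Nagaev (1970) and Sakhanenko (1974) obtained the rate $n^{-1/2}$, under three moments, for the probability of staying between Lipschitz boundaries. The general bound for the Prohorov distance is only $n^{-1/8}$ [Borovkov (1973)]. Truncated moments like those in (0.2) govern the rate in the central limit theorem [Osipov (1966), Hall (1982)]. Changes of time by truncated variances go back to Feller (1946), Major (1979) and Einmahl (1989).

Our proofs use neither the Hungarian construction nor the Skorohod embedding. We replace steps one at a time, as in Lindeberg's method, and pay for each replacement by raising the path locally at random. This payment is in the spirit of the enhancement argument of Aizenman and Grimmett (1991). The constructions then come from duality, as in Strassen (1965), and are not explicit.

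The letters $C$ and $c$ denote positive constants that depend only on the distribution of $X$ and may change from line to line. "Increasing" is meant in the weak sense.

## 1. A comparison inequality for increasing functionals of partial sums

We order sequences $x=(x_1,x_2,\dots)$ coordinatewise, put $x_0=0$, and call $x_k-x_{k-1}$ the $k$th step of $x$. Let $g_1,g_2,\dots$ be independent standard normal rv, independent of the $X_k$. Let $\sigma_k>0$ satisfy $\frac12\le\sigma_k^2\le1$, and let $V$ be the sequence with steps $\sigma_kg_k$. Let $S^{(m)}$ have steps $\sigma_kg_k$ for $k\le m$ and $X_k$ for $k>m$.

The discrepancy between $X$ and $\sigma_ig_i$ at a scale $r\ge1$ is measured by
$$\varepsilon_i(r):=\frac{E[|X|;|X|>r]}{r}+\frac{|\sigma_i^2-E[X^2;|X|\le r]|}{r^2}+\frac{|E[X^3;|X|\le r]|}{r^3}+\frac{1+E[X^4;|X|\le r]}{r^4}.\tag{1.1}$$
For $1\le r\le s$ we have
$$\max\{r^{-4},\,E\min(1,X^4/r^4)\}\le\varepsilon_i(r)\le5r^{-2},\qquad \varepsilon_i(r)\le4(s/r)^4\varepsilon_i(s).\tag{1.2}$$
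The last inequality holds because $r^{-q}E[|X|^q;r<|X|\le s]\le r^{-4}E[X^4;|X|\le s]$ for $q\le4$.

Choose $0<a\le1\le b$ with $p:=P\{a\le X_2-X_1\le b\}>0$. Put $M=8/(ap)$ and $L=2bM+2$, fix an integer $K\ge4L$, and let $r_j=K^j$ for $j\ge0$. For $i\ge1$ let $J_i$ be the largest $j$ with $r_j^2\le i/2$, where $J_1=-1$. For $0\le j\le J_i$ define
$$I_{ij}=\{k:|k-i|\le r_j^2\},\qquad h_{ij}=r_j1_{I_{ij}} .$$

**THEOREM 1.1.** *Let $0\le m<N$ and let $G$ be an increasing Lipschitz function of $(x_1,\dots,x_N)$. Put*
$$\kappa_i(t)=\sup_x\{G(x+t1_{[i/2,\infty)})-G(x)\},\qquad R_i=\sum_{j>J_i}\varepsilon_i(r_j)\kappa_i(r_j),$$
*and let $d$ be the deterministic sequence*
$$d=\sum_{i=m+1}^N\ \sum_{j=0}^{J_i}\varepsilon_i(r_j)h_{ij}.$$
*Then*
$$EG(S^{(m)})\le EG(V+Cd)+C\sum_{i=m+1}^NR_i.\tag{1.3}$$

The proof requires three lemmas. Convolution with a smooth probability density does not increase $\kappa_i$, so we may assume that $G$ has a bounded continuous gradient. We write $\partial_wG$ for the derivative in the direction $w$. Thus $\partial_wG\ge0$ when $w\ge0$.

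In the lemmas $i$ is fixed, and we write $J$, $I_j$, $h_j$, $\varepsilon_j$ for $J_i$, $I_{ij}$, $h_{ij}$, $\varepsilon_i(r_j)$. By (1.2), $\varepsilon_j\le C\varepsilon_{j+1}$. Put $H=1_{[i,\infty)}$. Let $Y$ have steps $\sigma_kg_k$ for $k<i$, step $0$ at $i$, and steps $X_k$ for $k>i$.

For a sequence $v$ with finitely many nonzero steps put
$$Z(v)=\sum_k\frac{v_k-v_{k-1}}{\sigma_k}\,g_k,\qquad\|v\|^2=EZ(v)^2 .$$
If the steps of $v$ vanish for $k\ge i$, the Cameron–Martin formula gives
$$EF(Y+v)=E\big[F(Y)\exp(Z(v)-\tfrac12\|v\|^2)\big].\tag{1.4}$$
This also holds conditionally on any family of rv independent of $(g_k)_{k<i}$ that includes the later steps. With $V$ in place of $Y$ it holds without restriction on the location of the steps of $v$.

Consider pairs $(f,f')$ of random sequences, on any extension of the probability space, such that $(f,f',(X_k)_{k>i})$ is independent of $(g_k)_{k<i}$. We call such a pair *admissible at level $j$* if $|f|\le r_j$, $|f'|\le r_j$ and:

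- when $j\le J$, both sequences vanish to the left of $I_j$ and equal one and the same (random) constant to the right of $I_j$;
- when $j>J$, both sequences vanish for $k<i/2$.

Define
$$O_j=\sup E\big[G(Y+f)-G(Y+f')\big],\qquad\Sigma=\sum_{j\ge0}\varepsilon_jO_j,$$
the supremum being over the pairs admissible at level $j$. Then $0\le O_j\le O_{j+1}$ and $O_j\le2\kappa_i(r_j)$. In particular $\Sigma<\infty$.

**LEMMA 1.1.** *We have $|EG(Y+X_iH)-EG(Y+\sigma_ig_iH)|\le C\Sigma$.*

**PROOF.** For $j\le J$ let $H_j$ have steps $r_j^{-2}$ at $k=i-r_j^2,\dots,i-1$ and no other nonzero steps. For $j>J$ let $H_j=0$. Then $\|r_jH_j\|^2\le2$. Put
$$\psi_j(s)=EG(Y+sH_j)-EG(Y+sH_{j+1}),\qquad0\le j\le J,$$
and let $l(s)$ be the least $l\ge0$ with $|s|\le r_l$. Telescoping gives
$$EG(Y+sH)-EG(Y)=E\big[G(Y+sH)-G(Y+sH_{l(s)})\big]+\sum_{j=0}^J\psi_j(s)1\{|s|\le r_j\}.\tag{1.5}$$
The first term on the right is at most $O_{l(s)}$ in absolute value. By (1.2), both $P\{l(X)=l\}$ and $P\{l(\sigma_ig_i)=l\}$ are at most $C\varepsilon_l$. So this term contributes at most $C\Sigma$.

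Now fix $j\le J$. The sequence $H_{j+1}-H_j$ has constant sign. With $w=|H_{j+1}-H_j|$ and $v_t=(1-t)H_j+tH_{j+1}$, formula (1.4) gives
$$\psi_j(s)=\pm s\int_0^1E\big[\partial_wG(Y)\exp(sZ(v_t)-\tfrac12s^2\|v_t\|^2)\big]\,dt .$$
This is an entire function of $s$. Let $s$ be complex with $|s|\le2r_j$ and real part $y$. The norms $\|r_jv_t\|$ and $\|r_jw\|$ are bounded, and $\int_{-1}^1e^{uz}du\ge2$ for real $z$. Hence the modulus of the expectation above is at most
$$
\begin{aligned}
CE\big[\partial_wG(Y)e^{yZ(v_t)}\big]&\le C\int_{-1}^1E\,\partial_wG(Y+yv_t+ur_jw)\,du\\
&=\frac{C}{r_j}E\big[G(Y+yv_t+r_jw)-G(Y+yv_t-r_jw)\big]\le\frac{CO_{j+1}}{r_j}.
\end{aligned}
$$
Thus $|\psi_j|\le CO_{j+1}$ on the disc of radius $2r_j$. By Cauchy's estimates there are real coefficients with $|c_q|\le CO_{j+1}$ such that
$$\Big|\psi_j(s)-\sum_{q=1}^3c_q(s/r_j)^q\Big|\le CO_{j+1}(s/r_j)^4,\qquad -r_j\le s\le r_j .$$
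The odd moments of $\sigma_ig_i$ truncated at $r_j$ vanish. Its truncated second moment is within $3r_j^{-2}$ of $\sigma_i^2$, and its fourth moment is at most 3. Therefore the expectations of $\psi_j(s)1\{|s|\le r_j\}$ at $s=X$ and at $s=\sigma_ig_i$ differ by at most $C\varepsilon_jO_{j+1}\le C\varepsilon_{j+1}O_{j+1}$. Summation over $j$ in (1.5) completes the proof. ∎

The next lemma is the main step. It bounds the effect of arbitrary local changes by the effect of *raising* the path. For real $y$ and $j\le J$ put
$$P_j(y)=E\big[G(Y+yH+h_j)-G(Y+yH)\big]\ge0 .$$

**LEMMA 1.2.** *Whenever $|y|\le2$,*
$$\Sigma\le C\sum_{j=0}^J\varepsilon_jP_j(y)+CR_i.\tag{1.6}$$

**PROOF.** We first show that for $1\le j<J$ and $0<\eta<1$,
$$O_j\le C\eta^{-1}P_{j+1}(y)+\eta O_{j+2}+Ce^{-cr_j}\Sigma.\tag{1.7}$$
Write $r=r_j$. Let $(f,f')$ be admissible at level $j$, with common value $s$ to the right of $I_j$. We shall lower the path on $I_j$ by means of the normal steps on its left, and bring it back by increasing some steps on its right.

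Let $Q=\{k:i+r^2<k\le i+2r^2\}$. Independently of everything so far, mark each site of $Q$ with probability $\lambda=M/r\le\frac14$, and take independent copies $X_k'$ of $X$. At a marked site with $a\le X_k'-X_k\le b$, replace $X_k$ by $X_k'$. This changes $Y$ into $Y+\Theta$, where $\Theta$ increases across $Q$ from $0$ to a final value $T$. The law of the new steps has the density
$$\Lambda_\lambda=\prod_{k\in Q}(1+\lambda\beta(X_k)),\qquad\beta(x)=P\{a\le x-X\le b\}-P\{a\le X-x\le b\},$$
with respect to that of the old ones. Since $|\beta|\le1$, we have $(1+\lambda\beta)^2\le(1+2\lambda\beta)(1+2\lambda^2)$, and so
$$\Lambda_\lambda^2\le e^{2M^2}\Lambda_{2\lambda}.\tag{1.8}$$

Let $\mathcal B$ be the event that there are more than $2Mr$ marks or fewer than $Mpr/2$ replacements. The two counts are binomial with means $Mr$ and $Mpr$, and one site changes them by at most one. Hence
$$P(\mathcal B)\le Ce^{-cr},\qquad P(\mathcal B\mid X_k)\le Ce^{-cr}\quad(k\in Q).\tag{1.9}$$
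Outside $\mathcal B$ we have $4r\le T\le2bMr$.

*The contribution of $\mathcal B^c$.* Let $H'$ be $H_j$ translated to the left by $r^2$ sites. It equals 1 on $I_j$ and to the right of $I_j$. Put
$$Y^0=Y+yH,\qquad U=Y^0+\Theta+(s-y-T)H'.$$
On $\mathcal B^c$ the sequence $U-Y$ is nonpositive to the left of $I_j$, is at most $-r$ on $I_j$, and equals $s+\Theta-T\le s$ to the right of $I_j$. It coincides with $f$ and $f'$ when $|k-i|>2r^2$. Moreover $|s-y-T|\le Lr$. Consequently, on $\mathcal B^c$,
$$U\le Y+f',\qquad Y+f\le U+h_{j+1}.$$
Thus $G(Y+f)-G(Y+f')\le\Delta(U)$ there, where $\Delta(x):=G(x+h_{j+1})-G(x)\ge0$.

Put $v=LrH'$, so that $\|v\|\le C$. Let $\Theta^*$ be formed like $\Theta$, but with marking probability $2\lambda$. We apply (1.4) conditionally on everything except the normal steps, and then use the Cauchy–Schwarz inequality and (1.8):
$$
\begin{aligned}
E[\Delta(U);\mathcal B^c]&\le E\big[\Delta(Y^0+\Theta)(e^{Z(v)}+e^{-Z(v)})\big]\\
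&=E\big[\Delta(Y^0)\Lambda_\lambda(e^{Z(v)}+e^{-Z(v)})\big]\\
&\le C\,P_{j+1}(y)^{1/2}\Big(\sum_\pm E\Delta(Y^0+\Theta^*\pm2v)\Big)^{1/2}.
\end{aligned}\tag{1.10}
$$
Condition on the marks that define $\Theta^*$, and consider the pair
$$(yH+\Theta^*\pm2v+h_{j+1},\ \ yH+\Theta^*\pm2v).$$
By the choice of $K$, it is admissible at level $j+2$ if there are at most $4Mr$ marks. It is admissible at level $2j+2$ in every case, since $\Theta^*\le br^2$. More than $4Mr$ marks occur with probability at most $e^{-cr}$, and $O_{2j+2}\le r_{2j+2}^4\Sigma$ by (1.2). So the sum in (1.10) is at most $2O_{j+2}+Ce^{-cr}\Sigma$. It follows that $E[\Delta(U);\mathcal B^c]$ is bounded by the right side of (1.7).

*The contribution of $\mathcal B$.* Let $\mathcal C$ be generated by the marks and by $X_k,X_k'$, $k\in Q$. Then $\mathcal B\in\mathcal C$. Let $\ell$ be the least index with
$$r_\ell\ge3r^2+\sum_{k\in Q}|X_k|.$$
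It is $\mathcal C$-measurable and exceeds $j$. Let $Y''$ arise from $Y$ by replacing the steps in $Q$ with new independent copies $X_k''$. Then $Y''$ has the law of $Y$ and is independent of $\mathcal C$.

The event $\{\sum_Q|X_k''|\le2r^2\}$ has probability at least $\frac12$ and is independent of $(Y,f,f',\mathcal C)$. Take the pair $(Y-Y''+f,\ Y-Y''+f')$ on this event and $(0,0)$ off it. Given $\mathcal C$, this pair is admissible for $Y''$ at level $\ell$. Hence
$$E\big[G(Y+f)-G(Y+f');\mathcal B\big]\le2\sum_lP(\mathcal B,\ \ell=l)\,O_l.\tag{1.11}$$
If $r_l\le6Kr^2$, then $P(\mathcal B)\le Ce^{-cr}r_l^{-4}\le Ce^{-cr}\varepsilon_l$, after decreasing $c$. If $r_l>6Kr^2$, then $\ell=l$ implies that $|X_k|>r_l/(2Kr^2)$ for some $k\in Q$. By (1.9) and (1.2) we then have
$$P(\mathcal B,\ \ell=l)\le Ce^{-cr}r^2(2Kr^2)^4\varepsilon_l .$$
So (1.11) is at most $Ce^{-cr}\Sigma$, and (1.7) is proved.

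To deduce (1.6), fix $j_0\ge1$. By (1.2), $\sum_{j<j_0}\varepsilon_jO_j\le CO_{j_0}\le Cr_{j_0}^4\varepsilon_{j_0}O_{j_0}$. The terms of $\Sigma$ with $j\ge J$ add up to at most $CR_i$. Applying (1.7) for $j_0\le j<J$, we get
$$\Sigma\le Cr_{j_0}^4\Big\{\eta^{-1}\sum_{j=0}^J\varepsilon_jP_j(y)+R_i+\Big(\eta+\sum_{j\ge j_0}e^{-cr_j}\Big)\Sigma\Big\},$$
with $C$ and $c$ independent of $j_0$ and $\eta$. Choose first $j_0$ and then $\eta$ so that the coefficient of $\Sigma$ on the right is at most $\frac12$. This gives (1.6). ∎

For the normal walk, the effect of raising the path is controlled by a derivative.

**LEMMA 1.3.** *We have*
$$\sum_{j=0}^J\varepsilon_jE\big[G(V+h_j)-G(V)\big]\le C\sum_{j=0}^J\varepsilon_jE\,\partial_{h_j}G(V)+CR_i .$$

**PROOF.** We may assume $J\ge0$. Write $P_j=E[G(V+h_j)-G(V)]$. For $j<J$ let $h$ equal $r_j$ on $I_j$, vanish at and beyond the endpoints of $I_{j+1}$, and be linear in between. Then $h_j\le h$, $2h\le h_{j+1}$ and $\|h\|\le C$. By (1.4) and the Cauchy–Schwarz inequality, for $0\le t\le1$,
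$$E\,\partial_hG(V+th)\le C\big(E\,\partial_hG(V)\cdot E\,\partial_hG(V+2th)\big)^{1/2}.$$
Integration over $t$ gives, for every $\eta>0$,
$$P_j\le C\eta^{-1}E\,\partial_{h_{j+1}}G(V)+\eta P_{j+1}.$$
Multiply by $\varepsilon_j\le C\varepsilon_{j+1}$, sum over $j<J$, and take $\eta$ small. Since $\varepsilon_JP_J\le\varepsilon_J\kappa_i(r_J)\le CR_i$, the lemma follows. ∎

**PROOF OF THEOREM 1.1.** The lemmas apply, with the same $R_i$, to $G(\cdot+z)$ for any fixed sequence $z$. For $m<i\le N$ and $0\le j\le J_i$, let $\Pi_{ij}$ be Poisson processes of rates $C_1\varepsilon_i(r_j)$, independent of one another and of all the steps. Put $\zeta_i(t)=\sum_j\Pi_{ij}(t)h_{ij}$.

Fix $i$ and let $Y$ be as above. Let $\xi_t$ be an independent rv that is distributed as $X$ with probability $1-t$ and as $\sigma_ig_i$ with probability $t$. Consider
$$\Phi(t)=EG\Big(Y+\xi_tH+\zeta_i(t)+\sum_{m<k<i}\zeta_k(1)\Big),\qquad0\le t\le1 .$$
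Its derivative is the sum of two terms, which we estimate conditionally on the $\zeta$'s. The change in the law of $\xi_t$ contributes at least $-C\Sigma$, by Lemma 1.1. The Poisson processes contribute $C_1\sum_j\varepsilon_jEP_j(\xi_t)$. Since $P\{|\xi_t|\le2\}\ge\frac34$, Lemma 1.2 shows that $\Phi'(t)\ge-CR_i$ once $C_1$ is large enough. Integrating and summing over $i$, we obtain
$$EG(S^{(m)})\le EG\Big(V+\sum_i\zeta_i(1)\Big)+C\sum_iR_i.\tag{1.12}$$

Next consider
$$\Psi(t)=EG\Big(V+\sum_i\zeta_i(1-t)+tC_2d\Big).$$
By Lemma 1.3, applied conditionally on the $\zeta$'s, $\Psi'(t)\ge-C\sum_iR_i$ once $C_2$ is large enough. Hence $\Psi(0)\le\Psi(1)+C\sum_iR_i$. Together with (1.12) this proves (1.3). ∎

## 2. Rates of one-sided approximation of partial sums by a Wiener process

The main results of the paper are the following two theorems. Recall $D_n$ from (0.2).

**THEOREM 2.1.** *There exists a probability space carrying $X_1,X_2,\dots$ and Wiener processes $W^+$ and $W^-$ such that for all $n\ge1$*
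$$E\max_{0\le k\le n}(S_k-W^+(k))\le CD_n,\qquad E\max_{0\le k\le n}(W^-(k)-S_k)\le CD_n.\tag{2.1}$$

**THEOREM 2.2.** *If $X$ is not normal, then for every construction and all $n\ge1$*
$$E\max_{0\le k\le n}(S_k-W(k))\ge cD_n.\tag{2.2}$$

For $r\ge1$ put
$$\delta(r)=E[X^2;|X|>r]+r^{-1}\big|E[X^3;|X|\le r]\big|+r^{-2}\big(1+E[X^4;|X|\le r]\big).$$
Splitting the truncated moments at $r$ shows that $\delta(s)\le3\delta(r)$ for $s\ge r$. By Fubini's theorem, and because $D_n\ge D_1>0$,
$$cD_n\le1+\int_1^{n^{1/2}}\delta(r)\,dr\le CD_n.\tag{2.3}$$
These two observations give
$$n^{1/2}\delta(n^{1/2})+\sum_{j\ge0}\min(n,r_j^2)\,\frac{\delta(r_j)}{r_j}\le CD_n.\tag{2.4}$$

In this section $\sigma_k\equiv1$, so that $V_k=W(k)$ and $\varepsilon_i(r)\le2\delta(r)/r^2$. If $k\in I_{ij}$ with $j\le J_i$, then $r_j^2\le i/2\le k$. For given $k$ and $j$ there are at most $3r_j^2$ such $i$. Hence (2.4) shows that the sequence $d$ of Theorem 1.1 satisfies
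$$d_k\le CD_k.\tag{2.5}$$

We need the Kantorovich duality theorem in the following form.

**FACT 1.** *Let $\chi\ge0$ be continuous on $\mathbb R^N\times\mathbb R^N$, with $\chi(x,x)=0$ and $\chi(x,z)\le\chi(x,y)+\chi(y,z)$. Then the minimum of $E\chi(\xi,\xi')$ over all couplings of two given random vectors equals the supremum of $EG(\xi)-EG(\xi')$ over bounded $G$ with $G(x)-G(y)\le\chi(x,y)$.*

Indeed, the usual statement [Villani (2009), Theorem 5.10] involves $E\varphi(\xi)-E\psi(\xi')$, for bounded continuous functions with $\varphi(x)-\psi(y)\le\chi(x,y)$. The function $G(x)=\inf_y\{\psi(y)+\chi(x,y)\}$ satisfies $\varphi\le G\le\psi$ and the required inequality.

**PROOF OF THEOREM 2.1.** Write $M_n(x)=\max_{0\le k\le n}x_k$. Fix $N$ and $\lambda_1,\dots,\lambda_N\ge0$, and let
$$\chi(x,y)=\sum_{n\le N}\lambda_nM_n(x-y).$$
A function with $G(x)-G(y)\le\chi(x,y)$ is increasing and Lipschitz, and it has $\kappa_i(t)\le t\sum_{n\ge i/2}\lambda_n$. By (2.5),
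$$G(V+Cd)-G(V)\le C\sum_n\lambda_nD_n .$$
By (2.4),
$$\sum_iR_i\le C\sum_n\lambda_n\sum_{i\le2n}\ \sum_{j:\,r_j^2>i/2}\frac{\delta(r_j)}{r_j}\le C\sum_n\lambda_nD_n .$$
Theorem 1.1 with $m=0$ and Fact 1 therefore give a coupling with
$$\sum_n\lambda_nEM_n(S-V)\le C\sum_n\lambda_nD_n,$$
where $C$ depends neither on $N$ nor on the $\lambda_n$.

As the coupling varies, the vectors $(EM_n(S-V))_{n\le N}$ form a convex set. It is compact, because the couplings form a weakly compact family and the rv involved are uniformly integrable. By the last inequality, this set cannot be strictly separated from $\{z:z_n\le CD_n\text{ for all }n\le N\}$, and so the two sets meet. Thus one coupling satisfies $EM_n(S-V)\le CD_n$ for all $n\le N$.

Extend it to the infinite sequences and take a weak limit point as $N\to\infty$. The bound then holds for every $n$. Inserting independent Brownian bridges between the integers gives $W^+$. The same argument for $-X$ gives $-W^-$, and we take $W^+$ and $W^-$ conditionally independent given $S$. ∎

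For the lower bound, call a function $F(x_0,\dots,x_n)$ a *location functional of length $n$* if it is increasing and
$$F(x_0+t,\dots,x_n+t)=F(x_0,\dots,x_n)+t .$$
Here $x_0$ is a free variable. Such a function satisfies
$$F(x)-F(y)\le\max_{0\le k\le n}(x_k-y_k).\tag{2.6}$$
Put $\gamma(F)=EF(S_0,\dots,S_n)-EF(W(0),\dots,W(n))$. The next lemma shows that the discrepancies at different scales can be made to add up.

**LEMMA 2.1.** *For each $n\ge1$ there is a location functional $F$ of length at most $n$ with $\gamma(F)\ge cD_n-C$.*

**PROOF.** For small $t$ put
$$\omega(t)=\log Ee^{itX}+t^2/2=Ee^{itX}-1+t^2/2+O(t^4).$$
Then $\omega(t)=o(t^2)$. For real $y$ we have
$$\cos y-1+\tfrac12y^2\ge c\min(y^2,y^4),\qquad\big|\sin y-y+\tfrac16y^31\{|y|\le1\}\big|\le2\min(y^2,y^4).$$
Taking $y=X/r$, we find an integer $r_*$ such that
$$c\,\delta(r)-Cr^{-2}\le r^2|\omega(1/r)|\le\tfrac12,\qquad r\ge r_*.\tag{2.7}$$

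Let $r\ge r_*$ be an integer and let $F$ be a location functional of length $l\le r^2/64$. For $q\in\{r^2,2r^2\}$ and real $\theta$ put
$$F'=F(x_0,\dots,x_l),\qquad F''=F(x_{l+q},\dots,x_{2l+q}),$$
$$F^*=\frac{F'+F''}{2}+\frac r2\cos\Big(\frac{F''-F'}{r}+\theta\Big).$$
Since $F^*$ increases in both $F'$ and $F''$, it is a location functional. Its length is at most $3r^2$.

Write $F''-F'=(x_{l+q}-x_l)+\xi$. For either walk the two summands are independent, and the law of $\xi$ does not depend on $q$. By (2.6) and Doob's inequality, $E|\xi|\le4l^{1/2}\le r/2$. Let $z_S$ and $z_W$ be the values of $Ee^{i\xi/r}$ for the two walks. Then $|z_W|\ge\frac12$. Put $z=z_S/z_W$ and $u=\exp(r^2\omega(1/r))$. For the best choice of $\theta$,
$$\gamma(F^*)=\gamma(F)+\frac r2\,e^{-q/(2r^2)}\,|z_W|\,\big|zu^{q/r^2}-1\big| .$$
Now $u-1=(zu^2-1)-u(zu-1)$ and $|u|\le2$. So for one of the two values of $q$ the last factor is at least $|u-1|/3$. By (2.7), for this $q$,
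$$\gamma(F^*)\ge\gamma(F)+cr\delta(r)-C/r.\tag{2.8}$$

Start from $F=x_0$ and apply this step successively with $r=s_j:=16^jr_*$, $j=0,1,\dots$. This is allowed because $3s_j^2\le s_{j+1}^2/64$. Stop at the last $j$ with $3s_j^2\le n$. The terms $C/r$ in (2.8) have a bounded sum. The intervals $[s_j,28s_j]$ used cover $[r_*,n^{1/2}]$, and $\delta\le3\delta(s_j)$ on each of them. The lemma now follows from (2.3). For $n<3r_*^2$ it is trivial. ∎

**PROOF OF THEOREM 2.2.** By (2.6) and Lemma 2.1, the left side of (2.2) is at least $cD_n-C$. It is also at least $E(X_1-W(1))^+=\frac12E|X_1-W(1)|$. Since $X$ is not normal, the latter is bounded away from zero uniformly over constructions. The two bounds together give (2.2). ∎

**COROLLARY 2.1.** (i) *A construction with $E\sup_{k\ge0}(S_k-W(k))<\infty$ exists if and only if*
$$E|X|^3<\infty\quad\text{and}\quad\int_1^\infty\big|E[X^3;|X|\le x]\big|\,\frac{dx}{x}<\infty.\tag{2.9}$$
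*Condition* (2.9) *holds if $X$ is symmetric with $E|X|^3<\infty$. It also holds if $EX^3=0$ and $E|X|^3\log^+|X|<\infty$.*

(ii) *If $E|X|^3<\infty$, the least possible value of $E\max_{0\le k\le n}(S_k-W(k))$ is $O(\log n)$. It is of exact order $\log n$ if $EX^3\ne0$, and it is $o(\log n)$ if $EX^3=0$.*

This is read off from (0.2) and Theorems 2.1 and 2.2. We also have a weighted version of (2.1).

**COROLLARY 2.2.** *Put $D_0=0$. On the probability space of Theorem* 2.1, *for every positive increasing sequence $(q_k)$,*
$$E\sup_{k\ge1}\frac{(S_k-W^+(k))^+}{q_k}\le C\sum_{n\ge1}\frac{D_n-D_{n-1}}{q_n}.$$

**PROOF.** For any sequence $x$,
$$\max_{1\le k\le N}\frac{x_k^+}{q_k}\le\sum_{n=1}^{N-1}M_n(x)\Big(\frac1{q_n}-\frac1{q_{n+1}}\Big)+\frac{M_N(x)}{q_N}.$$
Apply (2.1), sum by parts, and let $N\to\infty$. ∎

**REMARK 2.1.** Let $X$ be symmetric with $P\{|X|>x\}$ of exact order $x^{-p}$, $p>2$. Because of the largest step, the expected absolute error in (0.1) is at least of order $n^{1/p}$ for every construction. The optimal one-sided error has the smaller order $n^{(3-p)/2}$ for $p<3$, $\log n$ for $p=3$, and $1$ for $p>3$. In particular, one cannot in general take $W^+=W^-$.

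## 3. Domination of partial sums by a Wiener process from some time on

We now ask for $S_k\le W(k)$ with no error term, but only for large $k$. Besides the natural time we use
$$\tau_n=\bar\sigma_1^2+\dots+\bar\sigma_n^2,\qquad\bar\sigma_i^2=\max\big\{\tfrac12,\ E[X^2;|X|\le i^{1/2}]\big\}.\tag{3.1}$$

**THEOREM 3.1.** (i) *For each $m\ge1$ there is a construction with*
$$P\{S_k>W(k)\text{ for some }k\ge m\}\le\rho_m:=C\sum_{k\ge m}D_kk^{-3/2}.\tag{3.2}$$
*Here $\rho_m=O(m^{-1/2}\log m)$ if $E|X|^3<\infty$, and $\rho_m=O(m^{-1/2})$ under* (2.9).

(ii) *There are numbers $\bar\rho_m\to0$ such that for each $m\ge1$ there is a construction with*
$$P\{S_k>W(\tau_k)\text{ for some }k\ge m\}\le\bar\rho_m.\tag{3.3}$$

**PROOF.** In case (i) take $\sigma_i=1$ and $\Gamma_k=D_k$. In case (ii) take $\sigma_i=\bar\sigma_i$ and
$$\Gamma_k=1+E\min\big(k|X|,\ k^{1/4}|X|^{5/2}\big).$$
In the latter case we may assume $m$ so large that $\sigma_i^2=E[X^2;|X|\le i^{1/2}]$ for $i\ge m$. We claim that in both cases
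$$d_k\le C\Gamma_k,\qquad\sum_{j>J_i}\varepsilon_i(r_j)\le C\Gamma_ii^{-3/2}\quad(i>m).\tag{3.4}$$

In case (i) this follows from (2.4) and (2.5). In case (ii) put $A=(2k)^{1/2}$. The pairs $(i,j)$ that contribute to $d_k$ have $r=r_j\le i^{1/2}\le A$, and for them
$$r^3\varepsilon_i(r)\le r^2E[|X|;|X|>r]+rE[X^2;r<|X|\le A]+2E[|X|^3;|X|\le r]+r^{-1}.$$
Sum the integrands over $r_j\le A$ at a fixed value $x$ of $|X|$. If $x\le A$, the sum is at most $Cx^3\log(eA/x)\le CA^{1/2}x^{5/2}$. If $x>A$, it is at most $CA^2x$. This proves the first bound in (3.4).

Likewise, take the absolute values in (1.1) inside the expectations and sum the integrands over $r_j^2>i/2$. The sum is at most $Cx^3i^{-3/2}+Ci^{-2}$ if $x^2\le i/2$, and at most $Cxi^{-1/2}$ otherwise. This proves the second bound.

For $N>m$ let
$$\chi_N(x,y)=\min\Big\{1,\ N\max_{m\le k\le N}(x_k-y_k)^+\Big\}.$$
A function with $G(x)-G(y)\le\chi_N(x,y)$ is increasing and Lipschitz, depends only on $x_m,\dots,x_N$, and has oscillation at most 1. Let $\Delta_m$ be the uniform distance between the distribution functions of $S_m$ and $V_m$. Given the later steps, $G$ is an increasing function of $x_m$. Hence $EG(S)\le EG(S^{(m)})+\Delta_m$.

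By (3.4), on $m\le k\le N$ the sequence $Cd$ is bounded by
$$v_k=C\sum_{l\ge0:\,2^lm\le N}\Gamma_{2^{l+1}m}\min\Big(1,\frac{k}{2^lm}\Big),\qquad\text{and}\qquad\|v\|\le C\sum_{k\ge m}\Gamma_kk^{-3/2}.$$
The laws of $V+v$ and $V$ are within $\|v\|$ in total variation. Since $\kappa_i\le1$, Theorem 1.1 and (3.4) yield
$$EG(S)-EG(V)\le\Delta_m+C\sum_{k\ge m}\Gamma_kk^{-3/2}.\tag{3.5}$$
By Fact 1 the same bound holds for $E\chi_N(S,V)$ under some coupling. The continuous functions $\chi_N$ increase to the indicator of $\{x_k>y_k\text{ for some }k\ge m\}$. So, under a weak limit point of these couplings, the probability of that event is bounded by the right side of (3.5).

In case (i), the inequality of Osipov (1966) states that $\Delta_m\le Cm^{-1/2}E[X^2\min(|X|,m^{1/2})]$, and (3.2) follows. In case (ii), $\Delta_m\to0$ by the central limit theorem, and
$$\sum_{k\ge1}\Gamma_kk^{-3/2}\le C+E\Big[|X|\sum_{k\le X^2}k^{-1/2}+|X|^{5/2}\sum_{k>X^2}k^{-5/4}\Big]\le C(1+EX^2).$$
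Since $V$ has the law of $(W(\tau_k))$, this gives (3.3). ∎

**THEOREM 3.2.** (i) *There exists a probability space carrying $X_1,X_2,\dots$ and Wiener processes $W^+$ and $W^-$ such that, almost surely,*
$$W^-(\tau_n)\le S_n\le W^+(\tau_n)\qquad\text{for all large }n.\tag{3.6}$$

(ii) *A construction in which $S_n\le W(n)$ for all large $n$, almost surely, exists if and only if* (0.4) *holds. If* (0.4) *fails, there is an increasing tail event that has probability one for $(W(n))$ and probability zero for $(S_n)$.*

A tail event is here a Borel set of sequences that is unaffected by changing finitely many coordinates. The proof uses two known results.

**FACT 2** [Goldstein (1979); see also Thorisson (2000), Chapter 4]. *Two random real sequences whose laws agree on all tail events can be coupled so that they almost surely coincide from some index on.*

**FACT 3** [Kailath and Zakai (1971)]. *Let $B$ be a Wiener process and let $\varphi$ be progressively measurable with $\int_0^\infty\varphi^2<\infty$ a.s. Then the law of $B(t)+\int_0^t\varphi$ is absolutely continuous with respect to Wiener measure.*

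**PROOF OF THEOREM 3.2.** Write $\xi\preceq\xi'$ if the two random sequences can be coupled so that almost surely $\xi_n\le\xi_n'$ for all large $n$. This relation is transitive. Let $V_n=W(\tau_n)$. The sequences $S$, $V$ and $(W(n))$ have trivial tails, by the Hewitt–Savage law and the zero–one law for $W$ at infinity. By Fact 2, each of them is related by $\preceq$, in both directions, to every sequence whose law is absolutely continuous with respect to its own.

By Theorem 3.1(ii) there is a coupling in which $S_n\le V_n$ for all large $n$ with positive probability. Condition on this event. The new marginal laws are absolutely continuous with respect to the old ones, and therefore $S\preceq V$. Applying this to $-X$ gives $V\preceq S$. Joining the two couplings conditionally independently given $S$ proves (i).

It remains to prove (ii) with $V$ in place of $S$. Put $\nu(t)=1-\bar\sigma_i$ for $i-1<t\le i$. This function is nonincreasing, and (0.4) is equivalent to $\int_1^\infty\nu^2(t)\,dt/t<\infty$.

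Assume (0.4). Represent $V_n$ as $\int_0^n(1-\nu)\,dB$ with a Wiener process $B$, and let $U$ solve
$$U(t)=1+\int_0^t\nu\,dB+\int_0^t\frac{\nu^2(s)}{U(s)}\,ds .$$
Thus $U$ is a three-dimensional Bessel process, started at 1 and run with the clock $u(t)=\int_0^t\nu^2\ge t\nu^2(t)$. It stays positive, and $EU(t)^{-2}\le1/u(t)$. Hence
$$E\int_1^\infty\frac{\nu^4(t)}{U^2(t)}\,dt\le\int_1^\infty\frac{\nu^2(t)}{t}\,dt<\infty .$$
By Fact 3, the law of
$$W^*(t)=B(t)+\int_0^t\frac{\nu^2(s)}{U(s)}\,ds+\min(t,1)$$
is absolutely continuous with respect to Wiener measure. Also $W^*(n)-V_n=U(n)>0$ for $n\ge1$. Thus $V\preceq(W^*(n))\preceq(W(n))$.

Now assume that (0.4) fails. With $\nu_j=\nu(2^j)$ we have $A_l:=\sum_{j=1}^l\nu_j^2\to\infty$. Consider the increasing functionals
$$T_l(x)=\sum_{j=1}^l\nu_j\big(1\{x_{2^j}>2^{j/2}\}-P\{g_1>1\}\big).$$
Their mean is zero for $W$. For $V$ it is at most $-cA_l$, since $\tau_{2^j}\le2^j(1-\nu_j)^2$. For both sequences, the correlation of the coordinates at $2^j$ and $2^k$ is at most $2^{(1-|j-k|)/2}$. For jointly normal rv this also bounds the covariance of the corresponding indicators. So $\operatorname{Var}T_l\le CA_l$ in both cases.

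Choose a subsequence along which $\sum1/A_l<\infty$. Along it, $\{\liminf T_l/A_l\ge0\}$ is an increasing tail event. By Chebyshev's inequality and the Borel–Cantelli lemma, it has probability one for $W$ and zero for $V$. By (i), it has probability zero for $S$ as well. Thus $(W(n))\preceq V$ is impossible. Since both laws are symmetric, so is $V\preceq(W(n))$. ∎

**REMARK 3.1.** If $E|X|^p<\infty$ for some $p>2$, eventual domination can also be deduced from (0.1), by absorbing $n^{1/p}$ in a Cameron–Martin shift. The content of Theorem 3.2 lies in the range of two moments.

## 4. Applications

### 4.1. Location functionals and the mean absolute error

Examples of location functionals are $\max_k(x_k-b_k)$ for arbitrary $b_k$, the order statistics of the path, $\log\sum_kw_ke^{x_k}$ with positive weights, and anything built from these by maxima, minima and averages.

**COROLLARY 4.1.1.** *For every location functional $F$ of length $n\ge1$,*
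$$\int_{-\infty}^\infty\big|P\{F(S_0,\dots,S_n)\le t\}-P\{F(W(0),\dots,W(n))\le t\}\big|\,dt\le CD_n.\tag{4.1.1}$$
*Moreover, on the probability space of Theorem* 2.1,
$$E|S_n-W^+(n)|\le CD_n\qquad\text{for all }n\ge1.\tag{4.1.2}$$

**PROOF.** The integral in (4.1.1) is at most $E(F(S)-F(W^+))^++E(F(W^-)-F(S))^+$. Now use (2.6) and (2.1). For (4.1.2), note that $S_n-W^+(n)$ has mean zero, so its absolute mean is twice the mean of its positive part. ∎

The mean central limit theorem of Esseen (1958) gives, under three moments, a coupling with bounded $E|S_n-W(n)|$ for each $n$ separately. Under (2.9), inequality (4.1.2) shows that a single Wiener process achieves this for all $n$.

### 4.2. Increasing events, weighted suprema and upper-class sequences

We enlarge $\rho_m$ and $\bar\rho_m$, if necessary, so that Theorem 3.1 holds for both $X$ and $-X$.

**COROLLARY 4.2.1.** *For every increasing Borel set $A$ of sequences indexed by $k\ge m$,*
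$$\big|P\{(S_k)_{k\ge m}\in A\}-P\{(W(\tau_k))_{k\ge m}\in A\}\big|\le\bar\rho_m.\tag{4.2.1}$$
*For arbitrary weights $0<q_k\le\infty$ and all $t>0$,*
$$\Big|P\Big\{\sup_{k\ge m}\frac{|S_k|}{q_k}\le t\Big\}-P\Big\{\sup_{k\ge m}\frac{|W(\tau_k)|}{q_k}\le t\Big\}\Big|\le2\bar\rho_m.\tag{4.2.2}$$
*Both statements also hold with $k$ in place of $\tau_k$ and $\rho_m$ in place of $\bar\rho_m$.*

**PROOF.** Theorem 3.1 for $X$ and for $-X$ gives the two halves of (4.2.1). The event in (4.2.2) is the difference of the increasing sets $A=\{x_k\ge-tq_k\text{ for all }k\ge m\}$ and $A\cap\{x_k>tq_k\text{ for some }k\ge m\}$. ∎

The weights need no regularity, and they may depend on a further parameter $n$. The choice $q_k=\tau_k^{1/2}$ for $k\le n$ and $q_k=\infty$ for $k>n$ reduces the Darling–Erdős problem under two moments, solved by Einmahl (1989), to its normal counterpart.

**COROLLARY 4.2.2.** *Every increasing tail event has the same probability for $(S_n)$ as for $(W(\tau_n))$. In particular, for every real sequence $(b_n)$,*
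$$P\{S_n>b_n\text{ infinitely often}\}=P\{W(\tau_n)>b_n\text{ infinitely often}\}.$$
*The sequences $(S_n)$ and $(W(n))$ agree on all increasing tail events if and only if* (0.4) *holds.*

This follows from Theorem 3.2, applied to $X$ and to $-X$. For regular boundaries, the upper classes under two moments were found by Feller (1946).

### 4.3. The uniform empirical and quantile processes

Let $\alpha_n(s)=n^{1/2}(G_n(s)-s)$ and $u_n(s)=n^{1/2}(s-U_n(s))$, where $G_n$ and $U_n$ are the empirical distribution and quantile functions of $n$ independent uniform-$(0,1)$ rv. On $[0,m/n]$ these processes can be approximated by Brownian bridges with an error of order $n^{-1/2}\log m$. This is Theorem 1.1 of M. Csörgő, S. Csörgő, Horváth, and Mason (1986) for $u_n$, and is due to Mason and van Zwet (1987) for $\alpha_n$. Because the underlying steps are skew, the logarithm persists in the mean even when only one side is required.

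**THEOREM 4.3.1.** *There are absolute constants $c,C>0$ such that, for all integers $2\le m\le n$ and every Brownian bridge $B$ defined on the same space as the sample,*
$$E\sup_{0\le s\le m/n}n^{1/2}(\alpha_n(s)-B(s))\ge c\log m-C .$$
*The same holds with $-\alpha_n$, $u_n$ or $-u_n$ in place of $\alpha_n$.*

**PROOF.** The left side increases with $m$, so after adjusting the constants we may assume $m\le n^{1/2}$. Each of the three sequences below, indexed by $0\le k\le m$, can be coupled with a random walk so that the expected maximal distance is at most an absolute constant.

1. The sequence $n^{1/2}B(k/n)$ has the law of $W(k)-(k/n)W(n)$, and $(m/n)E|W(n)|\le1$.

2. For $n^{1/2}\alpha_n(k/n)$, replace the sample size by an independent Poisson rv with mean $n$. The expected number of points added to or removed from $[0,m/n]$ is at most $n^{1/2}m/n\le1$. The resulting walk has centred Poisson steps, with $EX^3=1$.

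3. For $n^{1/2}u_n(k/n)$, write the order statistics as $T_k/T_{n+1}$, where the $T_k$ are partial sums of standard exponential rv. By the Cauchy–Schwarz inequality, $E[T_m|n/T_{n+1}-1|]\le Cmn^{-1/2}\le C$. Also $E|n^{1/2}u_n(0)|\le1$. The resulting walk is $k-T_k$, with $EX^3=-2$.

For the last two walks and their negatives, $D_m\ge c\log m$. Let $F$ be the functional that Lemma 2.1 gives for the walk in question. By (2.6) it is 1-Lipschitz for the maximum norm, so the couplings above change its expectations by at most $C$. Its mean at the sample process therefore exceeds its mean at the bridge by at least $c\log m-C$. These means do not depend on the joint distribution of the sample and $B$, and another application of (2.6) completes the proof. ∎
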